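# Constraint Drift in the Multiplier Step of NPASA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier step of the Nonlinear Polyhedral Active Set Algorithm (NPASA) minimizes a penalized Lagrangian over the tangent space of the current level set of the constraints. It never restores feasibility. In this paper, we determine how far the constraint values drift when this step is repeated indefinitely, with a fixed penalty $p$ and unregularized multiplier estimates, from a nearly feasible point that may be far from any solution. For real analytic or semialgebraic data, under the Mangasarian–Fromovitz condition alone, the total drift is $O(p^{-1/3})$ and the optimality residuals are summable, unless the initial constraint value is within $O(p^{-1/3})$ of a fixed set of positive codimension. With one nonlinear constraint, the drift is $O(p^{-1/3})$ without exception. With two, there is a polynomial problem on which it exceeds $1$ for every large $p$. The exponent $1/3$ is exact, and the results fail for general $C^2$ data.

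**Key words.** nonlinear programming, linearly constrained Lagrangian, constraint violation, Łojasiewicz inequality

**AMS subject classifications.** 90C30, 65K05, 32B20

## 1. Introduction

In this paper, we study the multiplier step of NPASA [4, 5], which goes back to Hager [8], as an iteration in its own right. Consider the problems

$$
\min f(x)\quad\text{s.t.}\quad h(x)=u,\quad x\in\Omega:=\{x\in\mathbb R^n: r(x):=Ax-b\le 0\}, \tag{$P_u$}
$$

where $h$ has $\ell$ components and $(P_0)$ is the problem to be solved. Given $z_i\in\Omega$ and a multiplier estimate $\nu_i$, the step minimizes

$$
\mathcal L_p^i(z,\nu_i)=f(z)+\nu_i^{\mathsf T}h(z)+p\|h(z)-h(z_i)\|^2
$$

over the points of $\Omega$ with $\nabla h(z_i)(z-z_i)=0$. The penalty is centered at the current *level* $h(z_i)$, so each violation of the constraints becomes the target of the next iteration. We ask whether a large penalty nevertheless keeps the whole sequence nearly feasible.

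The answer depends on the number of constraints. For analytic or semialgebraic data we prove the following.

* If $\ell=1$, every run from a nearly feasible point stays within $O(p^{-1/3})$ of its initial level (Theorem 5.1(b)).
* If $\ell=2$, the drift need not even tend to zero as $p\to\infty$ (Theorem 6.1).
* For every $\ell$, failure can only start within $O(p^{-1/3})$ of a lower dimensional set of levels. From all other small levels, the *total variation* of $h(z_i)$ is $O(p^{-1/3})$ and the residuals are summable (Theorem 5.1(a)).
* If some linear combination of the constraints is strongly convex, these runs have finite length, and the order $p^{-1/3}$ is attained from every nonstationary starting point (Theorem 5.3).

The closest earlier results are [8, Theorem 4.1] and [4, Theorem 4.6]. They start near a minimizer at which linear independence and second-order sufficient conditions hold. Global properties of the step inside NPASA, which leaves the loop when the error fails to contract, are discussed in [5, Section 5.3]. We know of no earlier bound on the drift away from a regular solution.

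Related methods control feasibility by devices that are absent here. Linearly constrained Lagrangian methods [7, 14] linearize the equation $h=0$, and the retraction-free method of [16] adds a normal component to each step. The fixed-penalty method of [12] has a proximal term and a dual update driven by $h$. The projection-free schemes of Bartels [2] and their second-order variant [1] do take only tangent steps, and their violation is bounded independently of the number of iterations. They discretize a gradient flow, so an energy decreases by a multiple of the squared step length. In the multiplier step the penalty is only of fourth order in the step length, it may vanish along some directions, and $f$ need not decrease.

Our proof constructs a Lyapunov function from error bounds that are uniform in the level. It borrows three ideas from tame geometry: the talweg argument for the Łojasiewicz inequality [3, 9], the strict Thom condition [10], and derivative bounds obtained from monotonicity [11]. The main point is to control the constants by the right powers of the distance to the exceptional levels.

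Section 2 treats the error estimator and Section 3 states the iteration. Section 4 constructs the Lyapunov function, Section 5 proves the main results, and Section 6 gives the counterexamples. Appendix A lists the facts from tame geometry that we use.

### 1.1. Notation

Throughout, $\Omega$ is compact, $(P_0)$ is feasible, and $f,h$ are $C^2$ near $\Omega$. Gradients are row vectors and norms are Euclidean. The letter $c$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on the problem. A set or function is *tame* if it is globally subanalytic. A set is *thin* if it is tame, closed and nowhere dense. We use the following assumptions.

**(MFCQ)** If $x$ is feasible for $(P_0)$, $\eta\ge0$, $\eta^{\mathsf T}r(x)=0$ and $\nabla h(x)^{\mathsf T}\nu+A^{\mathsf T}\eta=0$, then $(\nu,\eta)=0$.

**(TAME)** The restrictions of $f$ and $h$ to $\Omega$ are tame. This holds if they are semialgebraic, or real analytic near $\Omega$.

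**(SR)** Every KKT triple of $(P_0)$ is strongly regular (Definition A.1), and different triples have different objective values.

Linear independence of the active constraint gradients (LICQ) on the feasible set implies (MFCQ). Assumption (SR) is an alternative to (TAME), and it allows nondegenerate saddle points and maximizers.

## 2. The Multiplier Error Estimator

Let $\mathcal L(z,\nu,\eta)=f(z)+\nu^{\mathsf T}h(z)+\eta^{\mathsf T}r(z)$. For $\zeta=(z,\nu,\eta)$ with $z\in\Omega$ and $\eta\ge0$, the estimator of [4] and its square root are

$$
E_{m,0}(\zeta)=\|\nabla_x\mathcal L(\zeta)\|^2-\eta^{\mathsf T}r(z),\qquad e(\zeta)=E_{m,0}(\zeta)^{1/2}.
$$

Thus $e(\zeta)=0$ exactly when $\zeta$ is a KKT triple of $(P_{h(z)})$.

**Lemma 2.1.** *Suppose (MFCQ) holds. There is $\varepsilon>0$ such that*

$$
\|(\nu,\eta)\|\le c\left(\|\nabla h(z)^{\mathsf T}\nu+A^{\mathsf T}\eta\|-\eta^{\mathsf T}r(z)\right) \tag{2.1}
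$$

*whenever $z\in\Omega$, $\|h(z)\|\le2\varepsilon$ and $\eta\ge0$. Hence there is $\Lambda$ such that $\|(\nu,\eta)\|\le\Lambda$ if, in addition, $e(\zeta)\le1+\max_\Omega\|\nabla f\|$.*

*Proof.* The expression in parentheses is continuous, and it is positively homogeneous in $(\nu,\eta)$. By (MFCQ) it is positive when $z$ is feasible, $\eta\ge0$ and $\|(\nu,\eta)\|=1$. Compactness gives (2.1). The same expression is at most $\|\nabla f(z)\|+e+e^2$. ∎

We fix $\varepsilon$ and $\Lambda$, and work on the compact set

$$
Z=\{(z,\nu,\eta): z\in\Omega,\ \eta\ge0,\ \|(\nu,\eta)\|\le\Lambda\}.
$$

Because complementarity enters $E_{m,0}$ linearly, $e$ behaves like a gradient norm in the variables $z$ and $\sigma=\sqrt{-r(z)}$, where the root is taken componentwise.

**Lemma 2.2.** *Let $\zeta(t)$ be a curve in $Z$. Wherever $z(t)$ and $\sigma(t)$ are differentiable,*

$$
\left|\tfrac{d}{dt}f(z)+\nu^{\mathsf T}\tfrac{d}{dt}h(z)\right|\le c\,e(\zeta)\left(\|\dot z\|+\|\dot\sigma\|\right).
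$$

*Proof.* The quantity inside the absolute value equals $\nabla_x\mathcal L(\zeta)\dot z+2\sum_s\eta_s\sigma_s\dot\sigma_s$. We have $\|\nabla_x\mathcal L\|\le e$ and $\sum_s\eta_s^2\sigma_s^2\le-\Lambda\eta^{\mathsf T}r(z)\le\Lambda e^2$. ∎

## 3. The Multiplier Step

**Algorithm MS.** Given $z_0\in\Omega$ and $p\ge1$, compute for $i=0,1,\dots$

$$
(\nu_i,\eta_i)\in\arg\min\{E_{m,0}(z_i,\nu,\eta):\eta\ge0\}, \tag{3.1}
$$

$$
z_{i+1}\in\arg\min\{\mathcal L_p^i(z,\nu_i):\nabla h(z_i)(z-z_i)=0,\ z\in\Omega\}. \tag{3.2}
$$

Both minima exist, since (3.1) is a quadratic program that is bounded below and $\Omega$ is compact. A *run* is any sequence generated in this way. We write

$$
\zeta_i=(z_i,\nu_i,\eta_i),\quad e_i=e(\zeta_i),\quad u_i=h(z_i),\quad \Delta_i=u_{i+1}-u_i,\quad d_i=z_{i+1}-z_i .
$$

This is the scheme of [4, Theorem 4.6] with a fixed penalty and two changes. We omit the second estimate of $\eta$, which does not affect $(z_i,\nu_i)$. We also omit the regularization $\gamma\|(\nu,\eta)\|^2$ from (3.1). Proposition 6.4 shows that our results would be false with it.

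With $v=\nabla_x\mathcal L(\zeta_i)^{\mathsf T}$, the optimality conditions of the convex problem (3.1) are

$$
\nabla h(z_i)v=0,\qquad 2Av-r(z_i)\ge0,\qquad \eta_i^{\mathsf T}(2Av-r(z_i))=0. \tag{3.3}
$$

**Lemma 3.1.** *Suppose (MFCQ) holds. There is $\kappa>0$, independent of $p$, such that $\|u_i\|\le2\varepsilon$ implies $\zeta_i\in Z$ and*

$$
f(z_{i+1})-f(z_i)+\nu_i^{\mathsf T}\Delta_i+p\|\Delta_i\|^2\le-\kappa\omega_i,\qquad \omega_i:=\min\{e_i^2,\ p^{-1/3}e_i^{4/3}\}. \tag{3.4}
$$

*In particular, $\|\Delta_i\|\le cp^{-1/2}$.*

*Proof.* Comparison with zero multipliers gives $e_i\le\|\nabla f(z_i)\|$, so $\zeta_i\in Z$. Put $d=-2v$. By (3.3), we have $\nabla h(z_i)d=0$, $z_i+d\in\Omega$, and

$$
\nabla f(z_i)d=-2\|v\|^2+\eta_i^{\mathsf T}r(z_i)\le-e_i^2 .
$$

Since $\|d\|\le2e_i$, Taylor's theorem gives a constant $c_0\ge1$ such that, for $0\le t\le1$,

$$
\mathcal L_p^i(z_i+td,\nu_i)-\mathcal L_p^i(z_i,\nu_i)\le-te_i^2+c_0t^2e_i^2+c_0pt^4e_i^4 .
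$$

For $t=(4c_0)^{-1}\min\{1,(pe_i^2)^{-1/3}\}$ the right side is at most $-te_i^2/2$. This proves (3.4). The last claim follows because $f$, $h$ and $\nu_i$ are bounded. ∎

## 4. A Lyapunov Function for the Multiplier Step

In this section, (MFCQ) is assumed. We measure the objective against finitely many functions of the level, called sheets. They include the critical values of $(P_u)$.

**Definition 4.1.** A *sheet system* consists of a closed set $\Sigma\subset\mathbb R^\ell$, bounded $C^1$ functions $\phi_1,\dots,\phi_k$ on its complement, an odd integer $q\ge5$ and a constant $M$, subject to the following conditions. Put

$$
\alpha=1-\tfrac1q,\quad \rho(u)=\min\{1,\operatorname{dist}(u,\Sigma)\},\quad F_j(z)=f(z)-\phi_j(h(z)),\quad D(z)=\min_j|F_j(z)|.
$$

For all $u\notin\Sigma$, all $j$, and all $\zeta\in Z$ with $h(z)=u$:

**(S1)** Two sheets that agree at $u$ agree near $u$. Moreover, $\|\nabla\phi_j(u+\Delta)-\nabla\phi_j(u)\|\le M\|\Delta\|/\rho(u)^2$ whenever $\|\Delta\|\le\rho(u)/2$.

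**(S2)** $D(z)\le Me(\zeta)$ and $D(z)^\alpha\le M\rho(u)^{-1/2}e(\zeta)$.

**(S3)** $\|\nu^{\mathsf T}+\nabla\phi_j(u)\|\le M\left(e(\zeta)+|F_j(z)|^\alpha\right)/\rho(u)$.

These conditions persist when $\Sigma$ is enlarged.

### 4.1. Sheet Systems for Tame Problems

The next lemma converts integral bounds into pointwise bounds.

**Lemma 4.2.** *Let $S:\mathbb R^\ell\to[0,\infty]$ be tame. Suppose its integral over every line parallel to a given coordinate axis is at most $M$. Then $S\le M/\rho$ outside some thin set $\Sigma$. In particular, a bounded tame function $G$ satisfies $\|\nabla G\|\le c/\rho$ outside some thin set, with $c$ depending on $G$.*

*Proof.* The set $\{S=\infty\}$ has no interior. By (A2), there is a thin $\Sigma$ outside which $S$ is finite and $C^1$, and its derivative along the axis has locally constant sign. Then $S$ is monotone on the open segment parallel to the axis with center $u$ and half-length $\rho(u)$. It is at least $S(u)$ on one half of this segment, so $S(u)\rho(u)\le M$. For the last claim, apply this and (A3) to each $|\partial_sG|$, defined as zero where the derivative does not exist. ∎

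**Proposition 4.3.** *Under (TAME), there is a sheet system whose set $\Sigma$ is thin.*

*Proof.* **Step 1: the sheets.** Define the tame function

$$
T(u,y)=\max\{1/e(\zeta):\zeta\in Z,\ h(z)=u,\ f(z)=y\}\in[0,\infty],
$$

with $T=0$ if there is no such $\zeta$. Choose a tame maximizer $\zeta(u,y)$ by (A1). For fixed $u$, Lemma 2.2 gives $T\le c(\|\partial_yz\|+\|\partial_y\sigma\|)$ at all but finitely many $y$ with $T>0$. By (A3),

$$
\int T(u,y)\,dy\le c\qquad\text{for every }u. \tag{4.1}
$$

Fix $Y>\max_\Omega|f|$. By (A2) and (4.1), there is a $C^2$ cell decomposition of $\mathbb R^\ell\times\mathbb R$, compatible with the hyperplanes $y=\pm Y$, such that on each open cell $T$ is finite and $C^1$ and $\partial_yT$ has constant sign. Let $\Sigma$ be the complement of the open cells of the base $\mathbb R^\ell$. Over each open cell of the base, let the $\phi_j$ be the functions with values in $[-Y,Y]$ whose graphs are cells. Repeat some of them so that their number $k$ is the same over every open cell, and extend them by zero to $\Sigma$.

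For $u\notin\Sigma$, write $D=\min_j|y-\phi_j(u)|$. If $|y|\le Y$ and $D>0$, then $T(u,\cdot)$ is monotone on $(y-D,y+D)$. Thus (4.1) gives

$$
T(u,y)\,D\le c. \tag{4.2}
$$

This is the first inequality of (S2), which is trivial when $D=0$.

**Step 2: the exponent.** By (A4), each function $t\mapsto T(u,\phi_j(u)\pm t)$ either vanishes for small $t>0$ or is asymptotic to a positive multiple of $t^\beta$. Only finitely many exponents $\beta$ occur as $u$ and $j$ vary, and (4.1) forces $\beta>-1$. Choose a rational $\theta\in(0,1)$ with $\beta\ge-\theta$ for all of them. Since $T(u,\cdot)$ is continuous between the sheets and vanishes for $|y|\ge Y$, the quantity

$$
H(u)=\sup\{T(u,y)D^\theta: D>0\}
$$

is finite for every $u\notin\Sigma$.

The function $H$ is tame and vanishes outside the compact set $h(\Omega)$. Enlarge $\Sigma$ so that $H$ is continuous on its complement. Then $s\mapsto\sup\{H(u):\rho(u)\ge s\}$ is finite and tame for small $s>0$. By (A4), $TD^\theta\le c\rho^{-N}$ for some $N\ge1$. Taking the geometric mean of this bound and (4.2), with weights $1/(2N)$ and $1-1/(2N)$, we obtain

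$$
T\,D^{1-(1-\theta)/(2N)}\le c\rho^{-1/2}.
$$

As $D(z)$ is bounded, the second inequality of (S2) holds for any odd $q\ge\max\{5,2N/(1-\theta)\}$.

**Step 3: the multipliers.** Fix a sheet $j$ and a coordinate $s$. For $u\notin\Sigma$, let $S(u)\in[0,\infty]$ be the supremum of

$$
Q(\zeta)=\frac{|\nu_s+\partial_s\phi_j(u)|}{e(\zeta)+|F_j(z)|^\alpha}
$$

over $\zeta\in Z$ with $h(z)=u$, where $0/0=0$. Put $S(u)=0$ if there is no such $\zeta$ or if $u\in\Sigma$. For the remaining $u$ and for $\tau>0$, make a tame choice $\zeta(u,\tau)$ with $h(z)=u$ and $Q\ge\min\{S(u)/2,\tau\}$.

Let $w=F_j(z)^{1/q}$ be the real root, so that $f(z)=\phi_j(u)+w^q$. Differentiate along a line parallel to the $s$th axis. At all but finitely many points where the choice is defined, Lemma 2.2 gives

$$
|\nu_s+\partial_s\phi_j|\le c\,e(\zeta)(\|\partial_sz\|+\|\partial_s\sigma\|)+q|F_j|^\alpha|\partial_sw|.
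$$

Hence $\min\{S/2,\tau\}\le c(\|\partial_sz\|+\|\partial_s\sigma\|+|\partial_sw|)$ there. The functions $z,\sigma,w$ are bounded and tame in $(u,\tau)$. By (A3), the integral of the right side is bounded independently of the line and of $\tau$. Let $\tau\to\infty$ and apply Lemma 4.2. Doing so for all $j$ and $s$ proves (S3), after enlarging $\Sigma$.

**Step 4: smoothness.** By Lemma 4.2, we may assume that $\|\nabla\phi_j\|\le c/\rho_1$, where $\rho_1$ is the function $\rho$ of the current set $\Sigma$. The functions $\rho_1\partial_s\phi_j$ are then bounded and tame. After one more enlargement, $\rho_1$ is $C^1$ and $\|\nabla(\rho_1\partial_s\phi_j)\|\le c/\rho$ outside $\Sigma$. Since $\|\nabla\rho_1\|\le1$ and $\rho\le\rho_1$, the product rule gives $\|\nabla^2\phi_j\|\le c/\rho^2$. This proves the estimate in (S1). The first part of (S1) holds by construction. ∎

### 4.2. Sheet Systems for Nondegenerate Problems

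**Proposition 4.4.** *Under (SR), there is a sheet system with $\Sigma=\{u:\|u\|\ge\varepsilon_1\}$ for some $\varepsilon_1>0$. For $u\notin\Sigma$, different KKT triples of $(P_u)$ in $Z$ have different objective values.*

*Proof.* The KKT triples of $(P_0)$ are isolated and form a closed subset of $Z$, so there are finitely many. Each extends to a Lipschitz branch $\zeta^j(u)=(x^j(u),\lambda^j(u),\mu^j(u))$ of KKT triples of $(P_u)$. Let $\phi_j=f\circ x^j$ and $q=5$. A constraint with a positive multiplier stays active for nearby $u$, so $\nabla\phi_j=-(\lambda^j)^{\mathsf T}$ wherever $x^j$ is differentiable. Hence $\phi_j$ is $C^1$ with this Lipschitz gradient. For small $\varepsilon_1$ the ranges of the sheets are separated, and (S1) holds.

Let $\zeta\in Z$ be near $\zeta^j(0)$. Put $u=h(z)$ and $w=\min\{\eta,-r(z)\}$ componentwise, so that $\|w\|\le e(\zeta)$. The triple $(z,\nu,\eta-w)$ solves the system of Definition A.1 with data $(\nabla_x\mathcal L(\zeta)^{\mathsf T}-A^{\mathsf T}w,\,u,\,w)$. Therefore

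$$
\|\zeta-\zeta^j(u)\|\le c\,e(\zeta). \tag{4.3}
$$

Expanding $\mathcal L(\cdot,\lambda^j,\mu^j)$ at $x^j(u)$ gives $|F_j(z)+(\mu^j)^{\mathsf T}r(z)|\le ce^2$. If $\mu^j_s>0$, then $|r_s(z)|\le ce$ and $\mu_s^j\le\eta_s+ce$. It follows that $|(\mu^j)^{\mathsf T}r(z)|\le ce^2$, and so $|F_j(z)|\le ce^2$. This proves (S2) near $\zeta^j(0)$. There, (S3) follows from (4.3) for the sheet $j$, and it holds for any other sheet $j'$ because $|F_{j'}|$ is bounded below.

Outside these neighborhoods, $e$ is bounded below on $\{\zeta\in Z:\|h(z)\|\le\varepsilon_1\}$ if $\varepsilon_1$ is small, so (S2) and (S3) hold there too. This lower bound and (4.3) also prove the last claim. ∎

### 4.3. Decrease of the Lyapunov Function

Given a sheet system, define the bounded function

$$
V(z)=\sum_{j=1}^k\big(f(z)-\phi_j(h(z))\big)^{1/q},\qquad z\in\Omega,\quad h(z)\notin\Sigma .
$$

It does not depend on $p$. For a step of MS, put

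$$
\delta_i=\tfrac14\left(p\|\Delta_i\|^2+\kappa\omega_i\right),\qquad G_i=\frac{\delta_i}{(D(z_i)+\delta_i)^\alpha},
$$

with $G_i=0$ if $\delta_i=0$.

**Lemma 4.5.** *There is $K\ge1$, independent of $p$, with the following property. If $\|u_i\|\le2\varepsilon$ and $\rho(u_i)\ge Kp^{-1/3}$, then $u_{i+1}\notin\Sigma$ and*

$$
V(z_i)-V(z_{i+1})\ge G_i/(2q), \tag{4.4}
$$

$$
p^{1/3}\|\Delta_i\|\le cG_i,\qquad \rho(u_i)^{1/2}\min\{e_i,(e_i/p)^{1/3}\}\le cG_i. \tag{4.5}
$$

*Proof.* We drop the index $i$, mark values at $z_{i+1}$ by $+$, and put $a=p^{1/3}\|\Delta\|$. The constants $c$ below do not depend on $K$. By Lemma 3.1, $\delta\le c$ and $\|\Delta\|\le c\rho/K$. So $\|\Delta\|\le\rho/2$ for large $K$, and $u_{i+1}\notin\Sigma$. Since $\|\Delta\|/\rho\le a/K$, combining (3.4), (S1) and (S3) gives, for every $j$,

$$
F_j^+-F_j\le-4\delta+\frac MK\,a\,(e+|F_j|^\alpha)+\frac M{K^2}\,a^2. \tag{4.6}
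$$

The definition of $\delta$ and the arithmetic–geometric mean inequality give

$$
a^2\le4\delta,\qquad a\min\{p^{1/6}e,\ e^{2/3}\}=(p\|\Delta\|^2\omega)^{1/2}\le c\delta .
$$

Both $e$ and $D^\alpha$ are at most $c\min\{p^{1/6}e,e^{2/3}\}$. For $e$, this holds because $e$ is bounded. For $D^\alpha$, it follows from the two parts of (S2), since $\rho^{-1/2}\le p^{1/6}$ and $\alpha\ge2/3$. Thus

$$
ae\le c\delta,\qquad aD^\alpha\le c\delta. \tag{4.7}
$$

Choose $j_0$ with $|F_{j_0}|=D$. For large $K$, (4.6) now yields

$$
F_{j_0}^+\le F_{j_0}-\delta,\qquad F_j^+\le F_j+\frac MK\,a\,|F_j|^\alpha\quad\text{for all }j. \tag{4.8}
$$

By the first inequality, the term $j_0$ of $V$ decreases by at least

$$
\frac1q\int_{F_{j_0}-\delta}^{F_{j_0}}|s|^{-\alpha}\,ds\ge\frac Gq .
$$

For odd $q$ and real $t\ge s$, we have $t^q-s^q\ge\frac12(t-s)|s|^{q-1}$, as one checks separately for equal and opposite signs. With $s=F_j^{1/q}$ and $t=(F_j^+)^{1/q}$, the second inequality of (4.8) shows that no term of $V$ increases by more than $2Ma/K$. Next, (4.7) and $\alpha\ge1/2$ give

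$$
a(D+\delta)^\alpha\le aD^\alpha+2\delta^{1/2+\alpha}\le c\delta .
$$

Hence $a\le cG$, which is the first part of (4.5). It follows that $V-V^+\ge G/q-2kMcG/K$, and (4.4) holds for large $K$.

Finally, let $e>0$. The quotient defining $G$ increases with $\delta$, and $\delta\ge\kappa\omega/4$. By (S2) and $\omega\le e^2$, we have $(D+\kappa\omega/4)^\alpha\le c\rho^{-1/2}e$. So $\rho^{1/2}\omega/e\le cG$, which is the second part of (4.5). ∎

## 5. Convergence Analysis of the Multiplier Step

We can now prove the main result.

**Theorem 5.1 (Drift Theorem).** *Suppose (MFCQ) and (TAME) hold. There are positive constants $\varepsilon,C,p_0$ and a thin set $\Sigma\subset\mathbb R^\ell$, depending only on the problem, such that every run of MS with $p\ge p_0$ and $\|h(z_0)\|\le\varepsilon$ has the following properties.*

*(a) If $\operatorname{dist}(h(z_0),\Sigma)\ge Cp^{-1/3}$, then*

$$
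\sum_{i=0}^\infty\|h(z_{i+1})-h(z_i)\|\le Cp^{-1/3},\qquad \sum_{i=0}^\infty E_{m,0}(\zeta_i)^{1/2}<\infty. \tag{5.1}
$$

*The sequences $h(z_i)$, $f(z_i)$ and $\nu_i$ converge. Every limit point of $\zeta_i$ is a KKT triple of $(P_{u^*})$, where $u^*=\lim h(z_i)$.*

*(b) If $\ell=1$, then with no condition involving $\Sigma$,*

$$
\sup_i|h(z_i)-h(z_0)|\le Cp^{-1/3},\qquad \liminf_{i\to\infty}E_{m,0}(\zeta_i)\le C/p .
$$

*(c) If (TAME) is replaced by (SR), then the conclusions of (a) hold with no condition involving $\Sigma$, and $\zeta_i$ converges.*

*Proof.* (a) Use the sheet system of Proposition 4.3. Since $V$ is bounded, there is $C_1\ge K$ such that $\sum\|\Delta_i\|\le C_1p^{-1/3}$ over any block of consecutive steps to which Lemma 4.5 applies. Put $R=2C_1p^{-1/3}$, and choose $p_0$ so that $R\le\min\{1,\varepsilon\}$.

We assume only that $\|u_0\|\le3\varepsilon/2$ and $\operatorname{dist}(u_0,\Sigma)\ge R$. If Lemma 4.5 applies to the steps before $i$, then $\|u_i-u_0\|\le R/2$. Hence $\|u_i\|\le2\varepsilon$ and $\rho(u_i)\ge R/2\ge Kp^{-1/3}$, so the lemma applies to step $i$. By induction, it applies to every step. Thus $\sum G_i<\infty$, and the first part of (5.1) holds. By (4.5), $e_i\to0$. The minimum in (4.5) then equals $e_i$ for large $i$, which gives the second part.

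The levels converge to some $u^*\notin\Sigma$. By (3.4), $f(z_{i+1})\le f(z_i)+\Lambda\|\Delta_i\|$, so the bounded sequence $f(z_i)$ converges. Hence each $F_j(z_i)$ converges, and by (S2) one of the limits is zero. For this $j$, (S3) gives $\nu_i^{\mathsf T}\to-\nabla\phi_j(u^*)$. The claim about limit points follows from the continuity of $e$.

(b) Now $\Sigma$ is finite, with $n_0$ points. Increase $p_0$ so that $4n_0R\le\varepsilon/2$ and the bound $cp^{-1/2}$ of Lemma 3.1 is at most $R$. Let $I\le\infty$ be the first index with $\operatorname{dist}(u_I,\Sigma)\ge R$. If $I>0$, induction shows that all $u_i$ with $i\le I$ lie in one component of $\{u:\operatorname{dist}(u,\Sigma)<2R\}$. This component has length at most $4n_0R$. If $I$ is finite, the proof of (a) applies from $z_I$ on. So in every case $|u_i-u_0|\le(4n_0+1)R$ and $|u_i|\le2\varepsilon$ for all $i$.

By (3.4), $\kappa\omega_i\le f(z_i)-f(z_{i+1})+\Lambda^2/(4p)$. Averaging gives $\liminf\omega_i\le c/p$. Finally, $\omega_i\le c/p$ implies $e_i^2\le c/p$ with a larger constant.

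(c) Use Proposition 4.4 in the proof of (a), with $\varepsilon\le\varepsilon_1/2$. The distance condition then holds automatically. All limit points of $\zeta_i$ have the same objective value, so they coincide. ∎

The proof uses (3.2) only through (3.4). Theorem 5.1 therefore holds for local or inexact solutions of the subproblem, provided they are at least as good as the trial point in Lemma 3.1.

A thin set has measure zero, so part (a) applies to almost every small initial level once $p$ is large. Only the level has to be generic. The objective is not perturbed, and the KKT points may be degenerate and nonisolated at every level. If the level $0$ is exceptional, it suffices to start slightly infeasible.

**Corollary 5.2.** *Suppose (MFCQ) and (TAME) hold. For almost every unit vector $\xi\in\mathbb R^\ell$ there is $C_\xi$ such that, for all large $p$, every run with $h(z_0)=C_\xi p^{-1/3}\xi$ satisfies the conclusions of Theorem 5.1(a). In particular, $\sup_i\|h(z_i)\|\le(C_\xi+C)p^{-1/3}$.*

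*Proof.* The tame set $X=\{(\xi,t):\|\xi\|=1,\ t>0,\ t\xi\in\Sigma\}$ has dimension at most $\ell-1$. By (A5), the set of $\xi$ with $(\xi,0)\in\overline X$ has dimension at most $\ell-2$. For any other $\xi$, a truncated open cone about $\xi$ misses $\Sigma$. Thus $\operatorname{dist}(t\xi,\Sigma)\ge c_\xi t$ for small $t>0$, and we take $C_\xi=C/c_\xi$. ∎

The next result covers, for example, unit length and orthogonality constraints. It shows that the exponent $1/3$ cannot be improved.

**Theorem 5.3.** *In the setting of Theorem 5.1, suppose that $\xi^{\mathsf T}h$ is strongly convex on $\Omega$ for some unit vector $\xi$.*

*(a) Every run covered by Theorem 5.1(a) or (c) satisfies $\sum_i\|z_{i+1}-z_i\|<\infty$.*

*(b) Suppose $\|h(z_0)\|\le\varepsilon$ and $z_0$ is not a KKT point of $(P_{h(z_0)})$. There is $c(z_0)>0$ such that, for all $p\ge1$, every run from $z_0$ satisfies*

$$
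\liminf_{i\to\infty}\|h(z_i)-h(z_0)\|\ge c(z_0)\,p^{-1/3}.
$$

*Proof.* Since the steps are tangent,

$$
\|d_i\|^2/c\le\xi^{\mathsf T}\Delta_i\le\|\Delta_i\|\le c\|d_i\|^2. \tag{5.2}
$$

(a) Here $i$ is large, and constants may depend on $p$ and on the run. By (5.1) and (5.2), $d_i\to0$. Fix $j$ with $F_j(z_i)\to0$. By (S1), $D(z_i)=|F_j(z_i)|$. Hence (S2) and (S3) give

$$
\|\nu^{\mathsf T}+\nabla\phi_j(u_i)\|\le c\,e(z_i,\nu,\eta)\qquad\text{whenever }(z_i,\nu,\eta)\in Z. \tag{5.3}
$$

The constraints of (3.2) are linear, so it has multipliers $\pi$ and $\eta'\ge0$ at $z_{i+1}$. Put $\nu'=\nu_i+2p\Delta_i+\pi$, $\zeta'=(z_{i+1},\nu',\eta')$ and $e'=e(\zeta')$. Then $(\eta')^{\mathsf T}r(z_{i+1})=0$ and

$$
e'=\|\pi^{\mathsf T}(\nabla h(z_{i+1})-\nabla h(z_i))\|\le c\|d_i\|\,\|\pi\|. \tag{5.4}
$$

By (2.1), $\|\pi\|\le c(1+e')$. Thus $e'\to0$, and $\zeta'\in Z$ by Lemma 2.1. Applying (5.3) to $\zeta_i$ and $\zeta'$, and using (S1) and (5.2), we get $\|\pi\|\le c(e'+e_i+\|d_i\|^2)$. Substitution in (5.4) yields

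$$
e_{i+1}\le e'\le c\|d_i\|e_i+c\|d_i\|^3 .
$$

Consequently, for some constant $c_1$,

$$
e_{i+1}^{1/3}\le\tfrac14e_i^{1/3}+c_1\|d_i\|. \tag{5.5}
$$

Let $g_i=\|d_i\|^4/(e_i+\|d_i\|^3)$, with $g_i=0$ if $d_i=0$. We have $\delta_i\ge\|d_i\|^4/c$, $D(z_i)^\alpha\le ce_i$ and $4\alpha\ge3$. So $g_i\le cG_i$, and $g_i$ is summable. According to whether or not $\|d_i\|\le e_i^{1/3}/(4c_1)$, we obtain

$$
\|d_i\|\le e_i^{1/3}/(4c_1)+cg_i .
$$

With (5.5), this gives $e_{i+1}^{1/3}\le\frac12e_i^{1/3}+cg_i$. Hence $e_i^{1/3}$ is summable, and so is $\|d_i\|$.

(b) Here constants may depend on $z_0$, but not on $p$. By compactness, there is a ball $B$ about $z_0$ such that $\|h(z)\|\le2\varepsilon$ and $e(\zeta)\ge1/c$ for all $\zeta\in Z$ with $z\in B$. While $z_i\in B$, (3.4) shows that the Lipschitz function $f+\nu_i^{\mathsf T}h$ decreases by at least $p^{-1/3}/c$. So $\|d_i\|\ge p^{-1/3}/c$, and (5.2) gives

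$$
\xi^{\mathsf T}\Delta_i\ge p^{-1/3}\|d_i\|/c .
$$

Since $\xi^{\mathsf T}h$ is bounded, the run leaves $B$. By that time $\xi^{\mathsf T}h$ has increased by at least $p^{-1/3}/c$, and by (5.2) it never decreases. ∎

## 6. Sharpness of the Hypotheses

In each example below, $\Omega$ is a box and LICQ holds on the whole feasible set. At the points considered, the vector $v$ in (3.3) is small compared with the distance to the boundary. Thus (3.1) returns $\eta=0$ and the least squares estimate of $\nu$.

### 6.1. Two Constraints

**Theorem 6.1.** *Let $z=(t,s_1,s_2)\in\Omega=[-1,1]\times[-2,2]^2$ and*

$$
h_1=s_1+t^4,\qquad h_2=s_2+t^5,\qquad f=t^6+2t\,h_2 .
$$

*The origin is the unique solution of $(P_0)$. For every large $p$ there is $z_0$, with $\|z_0\|\le p^{-1/2}$ and $\|h(z_0)\|\le p^{-5/2}$, from which MS reaches a point with $h_1>1$. Until then, each subproblem has a unique solution and each step has length $O(p^{-1/2})$.*

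*Proof.* On the feasible set $f=t^6$, which proves the first claim. Let $a>0$ be small, and consider a point with $t=a$, $h_2=-4a^5$ and $0\le h_1\le1$. There $\nabla f=(-2a^5,0,0)+2a\nabla h_2$. With $W=1+16a^6+25a^8$, the least squares multiplier is

$$
\nu=\left(8a^8/W,\ -2a+10a^9/W\right).
$$

The tangent step to $t=ax$ changes $h$ by $(a^4B_1(x),a^5B_2(x))$, where

$$
B_1=x^4-4x+3,\qquad B_2=x^5-5x+4,\qquad B_1(-1)=B_2(-1)=8 .
$$

Up to an additive constant, the objective of (3.2) divided by $a^6$ is

$$
\Phi(x)=x^6+2(x-1)(x^5-5x)+b_1B_1+b_2B_2+pa^2(B_1-8)^2+pa^4(B_2-8)^2,
$$

where $b_1=16pa^2+8a^6/W$ and $b_2=16pa^4+10a^8/W$.

By continuity, we can choose $a\in(0,p^{-1/2}/8)$ with $b_1=1/4$. Then $0<b_2\le a^2$. Expanding gives

$$
\Phi(x)-\Phi(-1)\ge(x+1)^2\left[P(x)+b_2(x^3-2x^2+3x-4)\right],
$$

where the two square terms of $\Phi$ have been dropped and

$$
P(x)=x^2(3x^2-8x+6)+\tfrac14(29x^2-74x+55).
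$$

Both quadratics have negative discriminant, so $P(x)\ge(1+x^4)/c$. For large $p$, it follows that $x=-1$ is the unique minimizer of $\Phi$ on $\mathbb R$. The corresponding point lies in $\Omega$. It has $t=-a$ and $h_2=4a^5$, and $h_1$ has increased by $8a^4$.

The reflection $(t,s_2)\mapsto(-t,-s_2)$ preserves $f$, $h_1$ and $\Omega$, and changes the sign of $h_2$. So the argument repeats. From $z_0=(a,-a^4,-5a^5)$ we obtain $h_1(z_i)=8ia^4$ until this exceeds $1$. ∎

In this run, $h_2$ oscillates across zero, and each crossing pushes $h_1$ in the same direction. The oscillation also occurs with one constraint, but the exceptional levels are then isolated and the run cannot slide along them.

**Remark 6.2.** The supremum in Theorem 5.1(b) cannot be replaced by the total variation. Let $h=s+t^3$ and $f=t^4+2th$ on $[-1,1]\times[-2,2]$. At $(a,-3a^3)$ we have $\nu=-2a$. With $t=ax$, the objective of (3.2) divided by $a^4$ satisfies

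$$
\Phi(x)-\Phi(-1)=(x+1)^2\left[3x^2-8x+7+8pa^2(x-2)\right]+pa^2(x^3-3x-2)^2 .
$$

For small $pa^2$, the run therefore alternates between $\pm(a,-3a^3)$.

### 6.2. Twice Differentiable Data

**Proposition 6.3.** *There is a $C^2$ problem with $\ell=1$, and a sequence $p_k\to\infty$, with the following property. For every large $k$ and every $u_0\in[-1,1]$, some run with penalty $p_k$ and $h(z_0)=u_0$ reaches a point with $h>1$.*

*Proof.* Let $z=(t,s)\in[-1,1]^2\times[-3,3]$ and $h=s+\|t\|^2$. Let $R_\vartheta$ be the rotation of the plane by $\vartheta$, and let $J=R_{\pi/2}$. Fix a smooth function $\beta$ supported in $(1/2,2)$ and equal to $1$ on $[3/4,5/4]$. With $w_k=4^{-k}$ and $p_k=w_k^{-5}$, we take $f=g(t,h(z))$, where

$$
g(t,u)=\sum_{k\ge1}\beta(\|t\|/w_k)\,\langle t,R_{N_ku}v_k\rangle .
$$

The terms have disjoint supports. To choose $N_k$ and $v_k$, fix $k$ and drop this index.

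For small $\vartheta>0$, put $a=2w\sin(\vartheta/2)$, $N=\vartheta/a^2$ and $v=pa^3y$, where $\|y\|\le5$. Choose $t_0$ with $\|t_0\|=w$ and $R_\vartheta t_0-t_0=(a,0)$. At the point with $t=t_0$ and $h=0$, the multiplier is

$$
\nu=-N\langle t_0,Jv\rangle-\frac{2\langle t_0,v\rangle}{1+4w^2}.
$$

The tangent step to $t=t_0+ax$ gives $h=a^2\|x\|^2$. For $a\|x\|\le w/4$, the objective of (3.2) divided by $pa^4$ is, up to an additive constant,

$$
\Phi(x)=\|x\|^4+\langle x,R_{\vartheta\|x\|^2}y\rangle+\frac1a\left\langle t_0,(R_{\vartheta\|x\|^2}-I-\vartheta\|x\|^2J)y\right\rangle-\frac{2a\langle t_0,y\rangle}{1+4w^2}\|x\|^2 .
$$

The third term is at most $5\vartheta\|x\|^4$ in absolute value. Hence $\Phi(x)\ge\frac12\|x\|^4-\|x\|^2-5\|x\|$ for small $\vartheta$. As $\vartheta\to0$, $\Phi$ tends to $\|x\|^4+\langle x,y\rangle$ in $C^2$ on bounded sets, uniformly in $y$.

The equation $\nabla\Phi(1,0)=0$ is linear in $y$, and its solution tends to $(-4,0)$. We use this $y$. The point $(1,0)$ is the unique minimizer of $\|x\|^4-4x_1$, and the Hessian there is positive definite. So $(1,0)$ is also the unique minimizer of $\Phi$ for small $\vartheta$.

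For fixed $k$, we have $\|v\|=O(\vartheta^3)$ and $N=O(1/\vartheta)$. We can therefore choose $\vartheta$ so that both $|\nu|$ and the $C^2$ norm of the $k$th term of $g$ are at most $2^{-k}$. Then $g$ is $C^2$. A step with $a\|x\|>w/4$ incurs a penalty of at least $1/(256w)$. For large $k$ this exceeds the oscillation of $f+\nu h$ on $\Omega$, so no such step is optimal.

Thus the step rotates $t$ by $\vartheta=Na^2$ and increases $h$ by $a^2$. After a rotation, the same computation applies whenever $h=u\in[-1,1]$ and $t=R_{Nu}t_0$. The step preserves the relation $t=R_{Nh}t_0$, so $h(z_i)=u_0+ia^2$ until this exceeds $1$. ∎

### 6.3. Regularized Multipliers

**Proposition 6.4.** *Let $h=\|z\|^2-1$ and $f=-h$ on $[-10,10]^2$. Add $\gamma\|(\nu,\eta)\|^2$, with fixed $\gamma>0$, to the objective of (3.1). For every $p\ge1$, every run from a feasible point reaches a point with $h>3$.*

*Proof.* For $1\le\|z_i\|\le2$, the optimality conditions hold with $\eta_i=0$ and $1-\nu_i=\gamma/(4\|z_i\|^2+\gamma)$. Subproblem (3.2) minimizes $-(1-\nu_i)\Delta+p\Delta^2$, where $\Delta=\|z-z_i\|^2$. Hence

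$$
\Delta_i=\frac{1-\nu_i}{2p}\ge\frac{\gamma}{2p(16+\gamma)} ,
$$

and the claim follows. ∎

At a feasible point of this problem the KKT multiplier is $1$, while the regularized estimate is $4/(4+\gamma)$. The equality of the two, asserted in [4, Lemma 4.5], therefore fails for $\gamma>0$.

## 7. Conclusion

We have shown that the unregularized multiplier step of NPASA, run with a fixed penalty and no line search or restoration, drives the optimality residual to zero from almost every small level of a tame problem satisfying (MFCQ). The resulting drift is $O(p^{-1/3})$, and this order is exact. A drift tolerance $\tau$ thus calls for a penalty of order $\tau^{-3}$. With one constraint, this penalty suffices at every small level. With two, no penalty need suffice near an exceptional level, but a generic displacement of the initial level by $O(\tau)$ restores the bound. We leave open whether Theorem 5.1(b) holds for all $C^\infty$ data.

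## Appendix A. Definitions and Results Used

**Definition A.1** ([15]). A KKT triple of $(P_0)$ is *strongly regular* if, for all small $(a,u,w)$, the system

$$
\nabla_x\mathcal L(x,\lambda,\mu)^{\mathsf T}=a,\quad h(x)=u,\quad r(x)+w\le0,\quad \mu\ge0,\quad \mu^{\mathsf T}(r(x)+w)=0
$$

has exactly one solution in a fixed neighborhood of the triple, and this solution is Lipschitz in $(a,u,w)$.

The globally subanalytic sets form a polynomially bounded o-minimal structure. The following facts can be found in [6]; for (A4), see also [13].

**(A1)** Tame sets include the semialgebraic sets and are closed under Boolean operations, products and projections. Hence compositions, suprema and derivatives of tame functions are tame. A tame family of nonempty sets has a tame selection.

**(A2)** Given finitely many tame sets and functions, there is a finite cylindrical decomposition into tame $C^2$ cells, compatible with the sets, on each cell of which the functions are $C^2$. The cells above a cell of the base are finitely many disjoint graphs and the bands they bound. In particular, a tame function is $C^2$ outside a thin set, and a thin subset of $\mathbb R$ is finite.

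**(A3)** Let $G(a,t)$ be a bounded tame function on a subset of $\mathbb R^N\times\mathbb R$. The domain of $G(a,\cdot)$ splits into points and open intervals on which it is $C^1$ and monotone, and their number is bounded independently of $a$. Hence $\int|\partial_tG(a,t)|\,dt$ is bounded independently of $a$.

**(A4)** Let $G(a,t)$ be tame, and real valued for small $t>0$ at each $a$. There is a finite set of rational exponents such that, for each $a$, either $G(a,t)=0$ for all small $t>0$, or $G(a,t)/t^\beta$ has a finite nonzero limit as $t\downarrow0$ for some $\beta$ in this set.

**(A5)** If $X$ is tame and nonempty, then $\dim(\overline X\setminus X)<\dim X$.
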